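\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\q{\mathbf{q}}
\def\vv{\mathbf{v}}
\def\cc{\mathbf{c}}
\def\ee{\mathbf{e}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\Reg{\mathcal{R}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{A Staircase of Optimal Regret Rates for Projection-free\\ Online Continuous Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

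\begin{abstract}
We study how the approximation ratio $\alpha$ affects the $\alpha$-regret of online monotone DR-submodular maximization when only $O(T)$ linear optimization steps are allowed. The best known dimension-free bound is the $O(T^{3/4})$ of POBGA. We prove that on 0/1 polytopes the optimal exponent is a step function of $\alpha$ with infinitely many jumps. For every integer $J\ge1$ and every $\alpha$ strictly between $1-e^{-1/(J+1)}$ and $1-e^{-1/J}$, the dimension-free minimax $\alpha$-regret is $\tilde\Theta(T^{1/2+1/(2J+2)})$. Thus the rates $T^{3/4},T^{2/3},T^{5/8},\dots$ are each optimal on an interval of ratios, and a constant ratio is compatible with any exponent above $1/2$. For linear rewards, the same rates are optimal and the jumps are at the ratios $1/J$. Our algorithm sorts the coordinates of an entropic iterate into $J$ layers by magnitude, and makes each layer feasible at its own frequency. We also prove that on general convex sets the optimal rate is $T^{3/4}$ for every $\alpha\in(0,1-1/e]$, with a lower bound that holds for linear rewards and parallel oracle calls. This settles the optimality in $T$ of POBGA and of its decentralized variant.
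\end{abstract}

\section{Introduction}
In online continuous submodular maximization (OCSM) \citep{chen2018}, a learner plays points $\x_1,\dots,\x_T$ of a convex set $\K$. After playing $\x_t$, it earns $f_t(\x_t)$ and gets access to the monotone DR-submodular function $f_t$. Already the offline problem is hard to approximate beyond $1-1/e$ \citep{bian2017}, so the learner is judged by its $\alpha$-regret
\[
\Reg_{T,\alpha}=\alpha\max_{\x\in\K}\sum_{t=1}^Tf_t(\x)-\sum_{t=1}^Tf_t(\x_t).
\]
With a projection onto $\K$ in every iteration, the $(1-1/e)$-regret can be made $O(\sqrt T)$ \citep{zhang2022}. Projections are often expensive, and efficient projection-free algorithms replace them with $O(T)$ linear optimization steps. The POBGA algorithm of \citet{liao2023} obtains a $(1-1/e)$-regret of $O(RGT^{3/4})$ in this way, where $R$ bounds the radius of $\K$ and $G$ bounds the gradients. We call such a bound \emph{dimension-free}: it depends on the instance only through $R$ and $G$. \citet{liao2023} left open whether their rate can be improved.

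For the exact regret of online convex optimization, $T^{3/4}$ was recently shown to be optimal \citep{aggarwal2026,sinha2026,weibel2026}. These results do not answer the question for OCSM, because their hard instances are not monotone. Adding a linear term restores monotonicity, but it also raises the optimal reward, and $\alpha$-regret forgives a constant fraction of that reward. In fact, OCSM has a resource that exact regret lacks, namely the ratio itself. This leads to a broader question: \emph{can a projection-free learner obtain a faster rate by accepting a smaller ratio, and what is the best rate for each ratio?}

We answer this question for general convex sets and for 0/1 polytopes. The latter describe the combinatorial constraints of submodular maximization, such as matroids, matchings and knapsacks. For integers $J\ge1$, define
\[
\alpha_J=1-e^{-1/J},\qquad \beta_J=\frac12+\frac1{2J+2}.
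\]
Our main result is that on 0/1 polytopes the dimension-free minimax $\alpha$-regret is
\[
\tilde\Theta\big(RG\,T^{\beta_J}\big)\qquad\text{for all }\alpha\in(\alpha_{J+1},\alpha_J).
\]
Lowering the ratio from $1-1/e$ therefore gains nothing until $\alpha_2\approx0.393$, where the exponent drops from $3/4$ to $2/3$. It drops to $5/8$ at $\alpha_3\approx0.283$, to $3/5$ at $\alpha_4\approx0.221$, and so on toward $1/2$. For nonnegative linear rewards, we prove the same statement with $\alpha_J$ replaced by $1/J$.

The algorithm rests on the following observation. Representing coordinates of size $p$ takes about $1/p$ vertices, so small coordinates are expensive. Under multiplicative updates, however, they move at a speed proportional to $p$, so they rarely need attention. We split the coordinates into $J$ layers by size, keep one feasible point per layer, and play the average of these points. Averaging is what lowers the ratio. Our lower bounds show that no other use of the oracle gives a better trade-off.

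On general convex sets there is no trade-off. We prove an $\Omega(RGT^{3/4})$ lower bound for every constant $\alpha>0$. It holds for linear rewards, and it remains true if each oracle call is replaced by an arbitrarily large batch of parallel calls. Hence it also applies to decentralized OCSM (DOCSM) with any number of nodes.

\section{Related works}
This section reviews algorithms for OCSM, and then the work on linear optimization oracles that our proofs draw on.

\subsection{OCSM and decentralized OCSM}
\citet{chen2018} introduced OCSM and gave $O(\sqrt T)$ bounds for the ratios $1/2$ and $1-1/e$. \citet{zhang2019} obtained $O(T^{4/5})$ at the ratio $1-1/e$ with one gradient per iteration. \citet{zhang2022} improved this to $O(\sqrt T)$ by running projected gradient ascent on boosted gradients. POBGA replaces their projection with the infeasible projection of \citet{garber2022}. Its decentralized variant DPOBGA has the same $T^{3/4}$ rate and communicates $O(\sqrt T)$ times \citep{liao2023}. \citet{lu2025} extended this approach to other function classes and oracle budgets, and \citet{wan2026} improved the dependence on the network.

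For smooth rewards, $O(T^{2/3})$ bounds are known \citep{pedramfar2024,wan2026}. Their projection-free implementations use perturbed leaders \citep{kalai2005,hazan2020}, whose regret grows with the dimension. Our Theorem~\ref{thm:linear} shows that these bounds cannot be made dimension-free. The $O(\sqrt T)$ bound of \citet{garber2016} for convex losses on polytopes also depends on the dimension, and on the geometry of the polytope.

\subsection{Online learning with linear optimization oracles}
\citet{kakade2009} showed how to learn with an approximation oracle by keeping an infeasible iterate together with a feasible point that dominates it. \citet{garber2017} and \citet{hazan2018} reduced the number of calls, the latter with mirror descent. For $O(\sqrt T)$ regret, these methods make a number of calls per iteration that grows with $T$ or with the dimension. Finding a dominating point is related to metarounding \citep{carr2002,mitsuboshi2023} and to fractional covering \citep{plotkin1995}. Our entropic infeasible projection belongs to this family.

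\citet{aggarwal2026}, \citet{sinha2026} and \citet{weibel2026} proved $\Omega(T^{3/4})$ lower bounds on exact regret. We adopt their model of feasibility, and we build on two of their constructions. \citet{aggarwal2026} couples a cube, which demands new vertices, with a simplex, which demands many vertices. Our Theorem~\ref{thm:dr} nests $J+1$ such conflicts and combines them with a symmetry argument in the manner of \citet{vondrak2013}. \citet{weibel2026} hide a chain of points with a martingale structure by a random rotation. Our Theorem~\ref{thm:linear} also uses such a chain. A rotation destroys both monotonicity and integrality, so we construct and hide the chain differently.

\subsection{Discussions}
Table~\ref{tab} compares the dimension-free bounds. To our knowledge, earlier work contains neither a dimension-free $o(T^{3/4})$ bound for all 0/1 polytopes at any positive ratio, nor a lower bound that relates the ratio to the number of linear optimization steps.

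\begin{table}[t]
\centering
\caption{Dimension-free $\alpha$-regret, divided by $RG$, with $O(T)$ linear optimization steps. The previous bounds follow from \citet{liao2023} and \citet{garber2022}.}
\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
Decision sets & Rewards & Ratio & Previous & This paper\\
\midrule
convex & DR-submodular & $0<\alpha\le\alpha_1$ & $O(T^{3/4})$ & $\Theta(T^{3/4})$\\
0/1 polytopes & DR-submodular & $\alpha_2<\alpha\le\alpha_1$ & $O(T^{3/4})$ & $\Theta(T^{3/4})$\\
0/1 polytopes & DR-submodular & $\alpha_3<\alpha<\alpha_2$ & $O(T^{3/4})$ & $\tilde\Theta(T^{2/3})$\\
0/1 polytopes & DR-submodular & $\alpha_{J+1}<\alpha<\alpha_J$ & $O(T^{3/4})$ & $\tilde\Theta(T^{\beta_J})$\\
0/1 polytopes & linear & $\frac1{J+1}<\alpha<\frac1J$ & $O(T^{3/4})$ & $\tilde\Theta(T^{\beta_J})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}
We begin with the model. We then present the algorithm, the matching lower bounds, and the consequences for DOCSM.

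\subsection{Preliminaries}
The norm $\|\cdot\|$ is Euclidean. Inequalities and absolute values of vectors are coordinatewise, and $\x(X)=\sum_{i\in X}x_i$. A set $\K\subseteq[0,1]^n$ is down-closed if $\zero\le\x\le\y\in\K$ implies $\x\in\K$.

\begin{definition}
A continuously differentiable $f:[0,1]^n\to\mathbb R$ is monotone if $\nabla f\ge\zero$. It is DR-submodular if $\nabla f(\x)\ge\nabla f(\y)$ whenever $\x\le\y$.
\end{definition}

\begin{definition}
An exact oracle for $\K$ is a map that sends each $\q\in\mathbb R^n$ to a maximizer of $\langle\q,\cdot\rangle$ over $\K$. For $\rho\in(0,1]$, a $\rho$-approximate oracle sends each $\q\ge\zero$ to some $\vv\in\K$ with $\langle\q,\vv\rangle\ge\rho\max_{\z\in\K}\langle\q,\z\rangle$. A call to the oracle is a linear optimization step.
\end{definition}

\begin{assumption}\label{a:set}
The set $\K\subseteq[0,1]^n$ is compact and convex, $\zero\in\K$, and $\|\x\|\le R$ on $\K$.
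\end{assumption}
\begin{assumption}\label{a:fun}
The functions $f_t$ are fixed before the game, are monotone and DR-submodular, and vanish at $\zero$.
\end{assumption}
\begin{assumption}\label{a:grad}
A gradient query to $f_t$ at $\x\in[0,1]^n$ returns a vector $\tilde\nabla f_t(\x)$ of norm at most $G$ whose mean, given the past, is $\nabla f_t(\x)$.
\end{assumption}
\begin{assumption}\label{a:01}
The set $\K$ is a 0/1 polytope, that is, the convex hull of a subset of $\{0,1\}^n$.
\end{assumption}
Assumptions~\ref{a:set} and~\ref{a:01} imply $\|\x\|_1\le R^2$ on $\K$. This is the only consequence of Assumption~\ref{a:01} that our algorithm uses.

\begin{definition}\label{d:learner}
A projection-free learner for a class of decision sets is a randomized algorithm that is given $n,T,R,G$, accesses $\K$ only through an oracle, and may query $f_t$ at any time after playing $\x_t$. Its decisions must lie in $\K$ for every set in the class with radius at most $R$, every exact oracle, every reward sequence allowed by Assumptions~\ref{a:fun} and~\ref{a:grad}, and every value of its random seed.
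\end{definition}
\textbf{Remark.} The definition does not restrict query directions, memory or running time. In particular, it covers POBGA and perturbed-leader methods.

\subsection{A layered projection-free algorithm for 0/1 polytopes}
POBGA updates its decision $\sqrt T$ times and spends up to $\sqrt T$ linear optimization steps on each update. To update more often, we use the geometry of the relative entropy
\[
\KL(\w\|\y)=\sum_{i=1}^n\Big(w_i\ln\frac{w_i}{y_i}-w_i+y_i\Big)
\]
on the set
\[
\Y=\Big\{\y\in[\gamma,1+\gamma]^n:\ \textstyle\sum_i(y_i-\gamma)\le R^2\Big\}.
\]
The small shift $\gamma$ keeps all bounds independent of $n$. We write $\Lambda=\ln(2/\gamma)$.

The first ingredient is an infeasible projection with an adjustable resolution $p$. Algorithm~\ref{alg:ep} lowers a point $\y$ until a feasible point dominates it up to $p$ in every coordinate. Its cost is proportional to $1/p$.

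\begin{algorithm}[t]
\caption{Entropic infeasible projection $\mathcal O_{EP}(\y,p)$}
\label{alg:ep}
\begin{algorithmic}[1]
\STATE Set $a=2\Lambda/\delta$, $\sigma=\delta p/(8a)$, $\zeta=\gamma R^2$ and $\x=\zero$
\LOOP
\STATE For each $i$, set $\tilde y_i=\big(y_i^{-a}+(x_i+p)^{-a}\big)^{-1/a}$ if $y_i>p$, and $\tilde y_i=y_i$ otherwise
\STATE Set $q_i=\ln(y_i/\tilde y_i)$ for each $i$, and $\Delta=\sum_i(y_i-\tilde y_i)$
\STATE Call the oracle on $\q$ to obtain $\vv$
\STATE \textbf{if} $\langle\q,\vv-\x\rangle\le\delta\Delta+\zeta$ \textbf{then} return $(\x,\tilde\y)$
\STATE Set $\x\leftarrow\x+\sigma(\vv-\x)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:ep}
Let $\delta\in(0,1/10]$, $\gamma\in(0,1/40]$, $p\in[2\gamma,1]$ and $\y\in\Y$. Under Assumptions~\ref{a:set} and~\ref{a:01}, Algorithm~\ref{alg:ep} makes at most $129\Lambda^3/(\delta^3p)$ calls to a $\rho$-approximate oracle. It returns $(\x,\tilde\y)\in\K\times\Y$ such that
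\[
\tilde\y\le\y,\qquad\tilde\y\le\x+p\one,\qquad\KL(\w\|\tilde\y)\le\KL(\w\|\y)+2\gamma R^2
\]
for every $\w=\gamma\one+e^{-3\delta}\rho\z$ with $\z\in\K$.
\end{lem}

The second ingredient is the schedule. Fix integers $J\ge1$ and $D\ge2$, and divide the horizon into $M=D^J$ blocks. Layer $j\in[J]$ is responsible for the coordinates of size between $D^{-j}$ and $D^{-(j-1)}$. It stores a feasible point $\x^j$, which is recomputed every $D^{j-1}$ blocks at resolution $\delta D^{-j}$. Every layer therefore costs $\tilde O(D)$ steps per block on average. Algorithm~\ref{alg:main}, which we call layered POBGA (L-POBGA), plays the average of the stored points.

\begin{algorithm}[t]
\caption{L-POBGA}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, integers $J$ and $D$, parameters $\delta,\gamma,\eta,\lambda$
\STATE Split $[T]$ into $M=D^J$ consecutive blocks $\mathcal T_m$ of length at most $K=\lceil T/M\rceil$, and set $\y_1=\gamma\one$
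\FOR{$m=1,\dots,M$}
\STATE Set $\y=\y_m$
\FOR{each $j\in[J]$ such that $D^{j-1}$ divides $m-1$}
\STATE Set $(\x^j,\y)\leftarrow\mathcal O_{EP}(\y,\delta D^{-j})$
\ENDFOR
\STATE Set $\tilde\y_m=\y$ and $\x_m=\frac1J\sum_{j=1}^J\x^j$
\FOR{$t\in\mathcal T_m$}
\STATE Play $\x_m$, and draw $z_t\in[0,1]$ with density proportional to $e^{\lambda z}$
\STATE Set $\g_t=\frac{1-e^{-\lambda}}{\lambda}\tilde\nabla f_t(z_t\x_m)$
\ENDFOR
\STATE Set $\cc_m=\sum_{t\in\mathcal T_m}\g_t$ and $\y_{m+1}=\argmin_{\y\in\Y}\{\KL(\y\|\tilde\y_m)-\eta\langle\cc_m,\y\rangle\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The mirror step at the end of each block does not involve $\K$. Its solution is
\begin{equation}\label{eq:step}
y_{m+1,i}=\min\big\{1+\gamma,\ \max\{\gamma,\ \tilde y_{m,i}\,e^{\eta c_{m,i}-\xi}\}\big\},
\end{equation}
where the Lagrange multiplier $\xi\ge0$ can be found by sorting.

\begin{thm}\label{thm:upper}
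Let $J\ge1$, $D\ge2$, $M=D^J\le T$ and $\delta\in(0,1/10]$. Set
\[
\gamma=\frac{\delta}{2M},\qquad\eta=\frac{R}{KG}\sqrt{\frac\Lambda M},\qquad\lambda=\frac{(1-\delta)e^{-3\delta}\rho}{J}.
\]
Under Assumptions~\ref{a:set}--\ref{a:01}, Algorithm~\ref{alg:main} with a $\rho$-approximate oracle satisfies
\[
\E\big[\Reg_{T,1-e^{-\lambda}}\big]\le7RGT\sqrt{\Lambda/M}.
\]
It uses $T$ gradient queries and at most $129J\Lambda^3D^{J+1}/\delta^4$ linear optimization steps. If the rewards are linear, then also $\E[\Reg_{T,\lambda}]\le14RGT\sqrt{\Lambda/M}$.
\end{thm}
\textbf{Remark.} Note that $\lambda\ge(1-4\delta)\rho/J$. For fixed $J,\delta$ and large $T$, choose
\begin{equation}\label{eq:tune}
D=\left\lfloor\left(\frac{\delta^4T}{129J\ln^3(4T/\delta)}\right)^{1/(J+1)}\right\rfloor.
\end{equation}
Then the algorithm makes at most $T$ linear optimization steps, and the bound is $O(RGT^{\beta_J}\log^2T)$. Alternatively, take $D=2$ and the largest $J$ that fits into $T$ steps. This gives the bound $O(RG\sqrt T\log^{5/2}T)$ at a ratio of $\Omega(\rho/\log T)$. Since approximate oracles suffice, the theorem also covers constraints such as knapsacks, over which linear optimization is NP-hard.

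\subsection{Matching lower bounds}
The next theorem shows that the exponent $\beta_J$ cannot be improved at any ratio above $\alpha_{J+1}$.

\begin{thm}\label{thm:dr}
Fix $J\ge1$, $\alpha\in(\alpha_{J+1},1]$ and $B\ge1$. There is $c=c(J,\alpha,B)>0$ with the following property. For all sufficiently large $T$ and every integer $N$, there exist $n,R,G$ and a partition matroid polytope $\K$ such that every projection-free learner for 0/1 polytopes that makes at most $BT$ linear optimization steps and at most $N$ exact value and gradient queries has
\[
\E[\Reg_{T,\alpha}]\ge c\,RG\,T^{\beta_J}
\]
on $\K$, for some reward sequence satisfying Assumptions~\ref{a:fun} and~\ref{a:grad}.
\end{thm}

For linear rewards, we allow the learner more power. It sees each $f_t$ entirely after playing $\x_t$, and it may call the oracle in \emph{batches}. A batch is a list of queries that are chosen together and answered together.

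\begin{thm}\label{thm:linear}
Fix $\alpha\in(0,1]$ and $B\ge1$. In each of the following cases there is $c>0$, independent of $T$ and $N$, with this property. For all $T$ and $N$, there exist $n,R,G$ such that every projection-free learner that makes at most $BT$ batches of at most $N$ queries satisfies the stated bound on some down-closed set in the class and some fixed sequence of nonnegative linear rewards.
\begin{enumerate}
\item[(i)] For 0/1 polytopes, if $\alpha>1/(J+1)$ with $J\ge1$, then $\E[\Reg_{T,\alpha}]\ge c\,RG\,T^{\beta_J}$.
\item[(ii)] For general convex sets, $\E[\Reg_{T,\alpha}]\ge c\,RG\,T^{3/4}$.
\end{enumerate}
\end{thm}

For a class of instances, define the dimension-free minimax regret by
\[
\Reg^*_{T,\alpha}=\sup_{n,R,G}\ \inf_{\text{learners}}\ \sup_{\text{instances}}\ \frac{\E[\Reg_{T,\alpha}]}{RG},
\]
where the learners make at most $T$ calls to an exact oracle and $T$ gradient queries. We combine Theorems~\ref{thm:upper}--\ref{thm:linear}, using (\ref{eq:tune}) and a small enough $\delta$, with Theorem~1 of \citet{liao2023}. That theorem gives $\E[\Reg_{T,1-1/e}]=O(RGT^{3/4})$ within the same budgets, and its proof uses only Assumptions~\ref{a:set}--\ref{a:grad}. Since $\Reg_{T,\alpha}$ is nondecreasing in $\alpha$, we obtain the following classification.

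\begin{cor}\label{cor}
Fix $\alpha$ and an integer $J\ge1$.
\begin{enumerate}
\item[(i)] On 0/1 polytopes with DR-submodular rewards, $\Reg^*_{T,\alpha}=\tilde\Theta(T^{\beta_J})$ if $\alpha_{J+1}<\alpha<\alpha_J$. Moreover, $\Reg^*_{T,\alpha}=\Theta(T^{3/4})$ if $\alpha_2<\alpha\le1-1/e$.
\item[(ii)] On 0/1 polytopes with nonnegative linear rewards, $\Reg^*_{T,\alpha}=\tilde\Theta(T^{\beta_J})$ if $\frac1{J+1}<\alpha<\frac1J$.
\item[(iii)] On general convex sets with either class of rewards, $\Reg^*_{T,\alpha}=\Theta(T^{3/4})$ if $0<\alpha\le1-1/e$.
\end{enumerate}
\end{cor}
\textbf{Remark.} The notation $\tilde\Theta$ hides a factor of at most $\log^2T$. The hard instances have large dimension, so better bounds that depend on $n$ are not excluded. The functions in Theorem~\ref{thm:dr} are smooth, but their smoothness relative to $G/R$ grows with $T$. That theorem therefore concerns guarantees that do not depend on smoothness, such as those of POBGA and L-POBGA. Theorem~\ref{thm:linear} holds under every smoothness bound. In particular, as $1-1/e>1/2$, the rate of POBGA at the ratio $1-1/e$ is optimal even for linear rewards on 0/1 polytopes.

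\subsection{Consequences for DOCSM}
In DOCSM, each of the $N\ge2$ nodes of a connected graph makes its own decisions and observes only its local functions $f_{t,i}$. The regret $\Reg^i_{T,\alpha}$ of node $i$ is measured with the averages $\frac1N\sum_{i'}f_{t,i'}$. Neighbors exchange messages in communication rounds. These are scheduled in advance, with at most one in each iteration.

\begin{thm}\label{thm:dec}
Fix $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] Suppose that every node makes at most $B$ linear optimization steps per iteration. Then the bounds of Theorem~\ref{thm:linear} hold for each node, with constants independent of the graph and of $N$. For fixed $N$, Theorems~\ref{thm:dr} and~\ref{thm:linear} both hold under a total budget of $BT$ steps per node.
\item[(ii)] Fix the graph, and let Assumptions~\ref{a:set}--\ref{a:01} hold at all nodes. If $\alpha<\alpha_J$, then every node can attain $\E[\Reg^i_{T,\alpha}]=O(RGT^{\beta_J}\log^2T)$ with $O(T)$ linear optimization steps and $O(T^{J/(J+1)})$ communication rounds.
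\item[(iii)] With $C$ communication rounds, where $1\le C\le\alpha T/8$, some node has worst-case expected $\alpha$-regret $\Omega(\alpha^{3/2}RGT/\sqrt C)$. This holds even for linear rewards on a known 0/1 polytope.
\end{enumerate}
\end{thm}
\textbf{Remark.} Thus the $T^{3/4}$ rate of DPOBGA is optimal, and its $\sqrt T$ communication rounds are necessary for that rate. The communication in (ii) is likewise optimal in $T$ up to logarithmic factors. Part (iii) adapts the argument of \citet{wan2022} for convex losses.

\section{Analysis}
Here we prove Theorem~\ref{thm:upper}. The remaining proofs are in the appendix.

\subsection{Proof of Theorem~\ref{thm:upper}}
Define the boosted gradient $\mathbf h_t(\x)=\int_0^1e^{\lambda(z-1)}\nabla f_t(z\x)\,\mathrm dz$. It is nonnegative and has norm at most $G$. For $t\in\mathcal T_m$, we have $\|\g_t\|\le G$, and the mean of $\g_t$ given the past is $\mathbf h_t(\x_m)$. The next lemma is the boosting argument of \citet{zhang2022} with a scaled comparator.

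\begin{lem}\label{lem:boost}
For all $\x,\x^*\in[0,1]^n$, we have $(1-e^{-\lambda})f_t(\x^*)-f_t(\x)\le\langle\mathbf h_t(\x),\lambda\x^*-\x\rangle$.
\end{lem}
\noindent\textit{Proof.} Let $\vee$ denote the coordinatewise maximum. Since $f_t$ is monotone and concave along nonnegative directions,
\[
\langle\nabla f_t(z\x),\x^*\rangle\ge\langle\nabla f_t(z\x),(\x^*\vee z\x)-z\x\rangle\ge f_t(\x^*\vee z\x)-f_t(z\x)\ge f_t(\x^*)-f_t(z\x).
\]
Therefore
\[
e^{\lambda(z-1)}\langle\nabla f_t(z\x),\lambda\x^*-\x\rangle\ge\lambda e^{\lambda(z-1)}f_t(\x^*)-\frac{\mathrm d}{\mathrm dz}\Big(e^{\lambda(z-1)}f_t(z\x)\Big).
\]
Integrate over $[0,1]$ and use $f_t(\zero)=0$. \hfill$\square$

\medskip
Every resolution used by Algorithm~\ref{alg:main} lies in $[2\gamma,1]$, and $\gamma\le1/40$, so Lemma~\ref{lem:ep} applies to all calls. In particular, $\x_m\in\K$. The key step is that the stored points, although out of date, together nearly dominate the current iterate.

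\begin{lem}\label{lem:layers}
For every block $m$, there is a vector $\ee_m$ such that
\[
J\x_m\ge(1-\delta)(\tilde\y_m-\gamma\one)-\ee_m\quad\text{and}\quad\|\ee_m\|\le JR\sqrt{\Lambda/M}.
\]
\end{lem}
\noindent\textit{Proof.} Let $m_j\le m$ be the last block in which $\x^j$ was recomputed, so that $m-m_j<D^{j-1}$. Define
\[
\ee^j=\eta D^{-(j-1)}\sum_{l=m_j}^{m-1}|\cc_l|\qquad(j\in[J]).
\]
Then $\|\ee^j\|\le\eta KG=R\sqrt{\Lambda/M}$, and $\ee^1=\zero$. Also let $e^0_i=\tilde y_{m,i}-\gamma$ if $\tilde y_{m,i}\le1/M$, and $e^0_i=0$ otherwise. Because $\tilde\y_m\in\Y$,
\[
\|\ee^0\|^2\le\|\ee^0\|_\infty\|\ee^0\|_1\le R^2/M.
\]
Hence $\ee_m=\sum_{j=0}^J\ee^j$ has the claimed norm.

We check the first inequality for each coordinate $i$. If $\tilde y_{m,i}\le1/M$, its right side is not positive. Otherwise, let $j\in[J]$ be the smallest index with $\tilde y_{m,i}>D^{-j}$. Projections only lower coordinates, so (\ref{eq:step}) gives $\tilde y_{l+1,i}\le\tilde y_{l,i}e^{\eta|c_{l,i}|}$. It follows that
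\[
\tilde y_{m_j,i}\ge\tilde y_{m,i}\Big(1-\eta\sum_{l=m_j}^{m-1}|c_{l,i}|\Big)\ge\tilde y_{m,i}-e^j_i.
\]
The last step uses $\tilde y_{m,i}\le D^{-(j-1)}$ when $j\ge2$; when $j=1$, the sum is empty. Lemma~\ref{lem:ep} now yields
\[
Jx_{m,i}\ge x^j_i\ge\tilde y_{m_j,i}-\delta D^{-j}\ge(1-\delta)\tilde y_{m,i}-e^j_i,
\]
which proves the lemma. \hfill$\square$

\medskip
Let $\x^*$ be the best fixed decision, and put $\w=\gamma\one+e^{-3\delta}\rho\x^*\in\Y$. Then $J\lambda\x^*=(1-\delta)(\w-\gamma\one)$. Since $\mathbf h_t\ge\zero$, Lemma~\ref{lem:layers} gives, for $t\in\mathcal T_m$,
\begin{equation}\label{eq:round}
\langle\mathbf h_t(\x_m),\lambda\x^*-\x_m\rangle\le\frac{1-\delta}{J}\langle\mathbf h_t(\x_m),\w-\tilde\y_m\rangle+RG\sqrt{\Lambda/M}.
\end{equation}

Next, we bound the linear regret of the points $\tilde\y_m$. The optimality of $\y_{m+1}$ implies
\[
\eta\langle\cc_m,\w-\y_{m+1}\rangle\le\KL(\w\|\tilde\y_m)-\KL(\w\|\y_{m+1})-\KL(\y_{m+1}\|\tilde\y_m).
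\]
All coordinates are at most $2$, so $\KL(\y_{m+1}\|\tilde\y_m)\ge\frac14\|\y_{m+1}-\tilde\y_m\|^2$. Moreover,
\[
\eta\langle\cc_m,\y_{m+1}-\tilde\y_m\rangle\le\eta^2\|\cc_m\|^2+\tfrac14\|\y_{m+1}-\tilde\y_m\|^2.
\]
Adding these inequalities gives
\begin{equation}\label{eq:omd}
\eta\langle\cc_m,\w-\tilde\y_m\rangle\le\KL(\w\|\tilde\y_m)-\KL(\w\|\y_{m+1})+\eta^2K^2G^2.
\end{equation}
The algorithm performs $\sum_{j=1}^JD^{J-j+1}\le2M$ projections. By Lemma~\ref{lem:ep}, together they increase $\KL(\w\|\cdot)$ by at most $4M\gamma R^2\le R^2$. Initially,
\[
\KL(\w\|\gamma\one)=\sum_i\int_\gamma^{w_i}\ln(r/\gamma)\,\mathrm dr\le\Lambda R^2.
\]
We sum (\ref{eq:omd}) over the blocks and use $K\le2T/M$ to get
\[
\sum_{m=1}^M\langle\cc_m,\w-\tilde\y_m\rangle\le\frac{(\Lambda+1)R^2}{\eta}+\eta MK^2G^2\le3RGK\sqrt{\Lambda M}\le6RGT\sqrt{\Lambda/M}.
\]
The point $\w$ is deterministic, and $\tilde\y_m$ is fixed before the gradients of block $m$ are drawn. Taking expectations and using (\ref{eq:round}), we obtain
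\begin{equation}\label{eq:final}
\E\Big[\sum_{m=1}^M\sum_{t\in\mathcal T_m}\langle\mathbf h_t(\x_m),\lambda\x^*-\x_m\rangle\Big]\le7RGT\sqrt{\Lambda/M}.
\end{equation}
Lemma~\ref{lem:boost} turns (\ref{eq:final}) into the first regret bound. If $f_t$ is linear, the summand in (\ref{eq:final}) equals $\frac{1-e^{-\lambda}}\lambda(\lambda f_t(\x^*)-f_t(\x_m))$. The factor in front is at least $1/2$, which gives the second bound.

Finally, layer $j$ is recomputed $D^{J-j+1}$ times, and each time costs at most $129\Lambda^3D^j/\delta^4$ linear optimization steps. Summing over $j$ completes the proof.

\section{Conclusion and future work}
On 0/1 polytopes, an efficient projection-free learner can exchange approximation ratio for regret, and the optimal exchange is a staircase with exponents $1/2+1/(2J+2)$. On general convex sets, no constant ratio allows a dimension-free rate below $T^{3/4}$. In both classes, the rate of POBGA is optimal at the ratio $1-1/e$.

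Two cases are not settled here. At a threshold $\alpha=\alpha_J$ with $J\ge2$, or $\alpha=1/J$ for linear rewards, our results only place the exponent between $\beta_J$ and $\beta_{J-1}$. For DR-submodular rewards whose smoothness constant is $O(G/R)$, they only show that the exponent falls below $\beta_{J-1}$ somewhere between the ratios $\alpha_J$ and $1/J$.

\begin{thebibliography}{99}
\bibitem[Aggarwal(2026)]{aggarwal2026}
V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem[Bian et~al.(2017)]{bian2017}
A.~A. Bian, B.~Mirzasoleiman, J.~M. Buhmann, and A.~Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In \emph{AISTATS}, 2017.
\bibitem[Carr and Vempala(2002)]{carr2002}
R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 20(3), 2002.
\bibitem[Chen et~al.(2018)]{chen2018}
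L.~Chen, H.~Hassani, and A.~Karbasi. Online continuous submodular maximization. In \emph{AISTATS}, 2018.
\bibitem[Garber(2017)]{garber2017}
D.~Garber. Efficient online linear optimization with approximation algorithms. In \emph{NeurIPS}, 2017.
\bibitem[Garber and Hazan(2016)]{garber2016}
D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM Journal on Optimization}, 26(3), 2016.
\bibitem[Garber and Kretzu(2022)]{garber2022}
D.~Garber and B.~Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In \emph{COLT}, 2022.
\bibitem[Hazan et~al.(2018)]{hazan2018}
E.~Hazan, W.~Hu, Y.~Li, and Z.~Li. Online improper learning with an approximation oracle. In \emph{NeurIPS}, 2018.
\bibitem[Hazan and Minasyan(2020)]{hazan2020}
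E.~Hazan and E.~Minasyan. Faster projection-free online learning. In \emph{COLT}, 2020.
\bibitem[Kakade et~al.(2009)]{kakade2009}
S.~M. Kakade, A.~T. Kalai, and K.~Ligett. Playing games with approximation algorithms. \emph{SIAM Journal on Computing}, 39(3), 2009.
\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.
\bibitem[Liao et~al.(2023)]{liao2023}
Y.~Liao, Y.~Wan, C.~Yao, and M.~Song. Improved projection-free online continuous submodular maximization. arXiv preprint, 2023.
\bibitem[Lu et~al.(2025)]{lu2025}
Y.~Lu, M.~Pedramfar, and V.~Aggarwal. Decentralized projection-free online upper-linearizable optimization with applications to DR-submodular optimization. arXiv preprint, 2025.
\bibitem[Mitsuboshi et~al.(2023)]{mitsuboshi2023}
R.~Mitsuboshi, K.~Hatano, and E.~Takimoto. Online combinatorial linear optimization via a Frank-Wolfe-based metarounding algorithm. arXiv:2310.12629, 2023.
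\bibitem[Pedramfar et~al.(2024)]{pedramfar2024}
M.~Pedramfar, Y.~Y. Nadew, C.~J. Quinn, and V.~Aggarwal. Unified projection-free algorithms for adversarial DR-submodular optimization. In \emph{ICLR}, 2024.
\bibitem[Plotkin et~al.(1995)]{plotkin1995}
S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Mathematics of Operations Research}, 20(2), 1995.
\bibitem[Sinha(2026)]{sinha2026}
M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
\bibitem[Vondr\'ak(2013)]{vondrak2013}
J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42(1), 2013.
\bibitem[Wan et~al.(2022)]{wan2022}
Y.~Wan, G.~Wang, W.-W. Tu, and L.~Zhang. Projection-free distributed online learning with sublinear communication complexity. \emph{Journal of Machine Learning Research}, 23, 2022.
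\bibitem[Wan et~al.(2026)]{wan2026}
Y.~Wan, Y.~Shen, D.~Yu, B.~Xue, and M.~Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.
\bibitem[Weibel et~al.(2026)]{weibel2026}
J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem[Zhang et~al.(2019)]{zhang2019}
M.~Zhang, L.~Chen, H.~Hassani, and A.~Karbasi. Online continuous submodular maximization: From full-information to bandit feedback. In \emph{NeurIPS}, 2019.
\bibitem[Zhang et~al.(2022)]{zhang2022}
Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ep}}
Let $I=\{i:y_i>p\}$. Since $\y\in\Y$ and $p\ge2\gamma$, we have $|I|\le R^2/\gamma$, and so $|I|\gamma^2\le\zeta$. Outside $I$, we have $q_i=0$. For $i\in I$ and $r\in[p,2]$, define
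\[
\mu_i(r)=(y_i^{-a}+r^{-a})^{-1/a},\qquad Q_i(r)=\ln\frac{y_i}{\mu_i(r)}=\frac1a\ln\big(1+(y_i/r)^a\big).
\]
In the algorithm, $\tilde y_i=\mu_i(x_i+p)$ and $q_i=Q_i(x_i+p)$. As $2^{-1/a}\ge e^{-\delta}$,
\begin{equation}\label{eq:soft}
\gamma\le e^{-\delta}\min\{y_i,r\}\le\mu_i(r)\le\min\{y_i,r\}.
\end{equation}
Thus, in every iteration, $\tilde\y\in\Y$, $\tilde\y\le\y$, $\tilde\y\le\x+p\one$, $0\le q_i\le\Lambda$ and $0\le\Delta\le R^2$. The point $\x$ is a convex combination of $\zero$ and oracle replies, so it lies in $\K$.

\paragraph{The relative entropy.}
If $r\ge e^\delta y_i$, then $Q_i(r)\le e^{-a\delta}=\gamma^2/4$. If $r<e^\delta y_i$, then (\ref{eq:soft}) gives $r\le e^{2\delta}\mu_i(r)$. Also, $\mu_iQ_i\le\mu_i(e^{Q_i}-1)=y_i-\mu_i$. In both cases,
\[
rQ_i(r)\le e^{2\delta}(y_i-\mu_i(r))+\gamma^2/2.
\]
Summing over $I$ at $r=x_i+p$ gives
\begin{equation}\label{eq:qx}
\langle\q,\x+p\one\rangle\le e^{2\delta}\Delta+\zeta/2.
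\end{equation}
When the algorithm stops, it follows that
\[
\langle\q,\vv+p\one\rangle\le(e^{2\delta}+\delta)\Delta+3\zeta/2\le e^{3\delta}\Delta+2\zeta.
\]
Since $\rho\langle\q,\z\rangle\le\langle\q,\vv\rangle$ and $\gamma\le e^{-3\delta}p$, we get $\langle\q,\w\rangle\le\Delta+2\zeta$. The claimed inequality now follows from the identity $\KL(\w\|\tilde\y)-\KL(\w\|\y)=\langle\q,\w\rangle-\Delta$.

\paragraph{The number of calls.}
The loop is a Frank-Wolfe method for the potential
\[
\Psi(\x)=\sum_{i\in I}\int_{x_i+p}^2Q_i(r)\,\mathrm dr\ge0,\qquad\nabla\Psi(\x)=-\q.
\]
Split the $i$-th integral at $e^\delta y_i$. Since $Q_i$ is decreasing, the integral is at most $e^\delta y_iq_i+\gamma^2/2$. Furthermore, $y_i-\tilde y_i=y_i(1-e^{-q_i})\ge y_iq_i/(1+\Lambda)$, and $e^\delta(1+\Lambda)\le2\Lambda$ because $\Lambda\ge4$. Hence
\begin{equation}\label{eq:psi}
\Psi(\x)+\zeta\le2\Lambda\Delta+2\zeta\le\frac{2\Lambda}{\delta}(\delta\Delta+\zeta).
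\end{equation}

With $s=(y_i/r)^a$, we have
\[
|Q_i'(r)|=\frac{s}{r(1+s)}\le\frac{\ln(1+s)}{r}\le\frac ap\,Q_i(r).
\]
One step changes each $x_i$ by at most $\sigma\le p/(2a)$. Along the step, therefore, $Q_i\le2q_i$ and $|Q_i'|\le2aq_i/p$.

Consider an iteration that does not stop, and let $\Gamma=\langle\q,\vv-\x\rangle>\delta\Delta+\zeta$. From $(v_i-x_i)^2\le v_i+x_i$ and (\ref{eq:qx}),
\[
\sum_iq_i(v_i-x_i)^2\le\Gamma+2\langle\q,\x\rangle\le\Gamma+3\Delta+\zeta\le4\Gamma/\delta.
\]
Taylor's theorem then gives
\[
\Psi(\x+\sigma(\vv-\x))\le\Psi(\x)-\sigma\Gamma+\frac{\sigma^2a}{p}\cdot\frac{4\Gamma}\delta=\Psi(\x)-\frac{\sigma\Gamma}2.
\]
By (\ref{eq:psi}), the step multiplies $\Psi+\zeta$ by at most
\[
1-\frac{\sigma\delta}{4\Lambda}=1-\frac{\delta^3p}{64\Lambda^2}.
\]
The quantity $\Psi+\zeta$ starts below $4\Lambda R^2$, again by (\ref{eq:psi}), and never falls below $\gamma R^2$. As $\ln(4\Lambda/\gamma)\le2\Lambda$, at most $128\Lambda^3/(\delta^3p)$ iterations fail to stop. The last iteration adds one call.

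\section{Proof of Theorem~\ref{thm:dr}}
Both lower bounds use the following version of the hull argument of \citet{aggarwal2026} and \citet{sinha2026}.

\begin{lem}\label{lem:hull}
Let $\K$ be down-closed. For the class of 0/1 polytopes, assume also that the oracle returns 0/1 vectors. Then every decision of a projection-free learner satisfies $\x_t\le\sum_{\vv}\mu_{\vv}\vv$, where $\vv$ ranges over the earlier replies, $\mu_{\vv}\ge0$ and $\sum_{\vv}\mu_{\vv}\le1$.
\end{lem}
\noindent\textit{Proof.} Let $\K'$ be the set of nonnegative points that satisfy such an inequality. Then $\K'\subseteq\K$, and $\K'$ belongs to the same class. Indeed, if the replies are 0/1 vectors, $\K'$ is the convex hull of $\zero$ and the 0/1 vectors below them. Each earlier reply is also a maximizer over $\K'$, so some exact oracle for $\K'$ gives the same replies. With this oracle, the same rewards and the same seed, the learner again plays $\x_t$. Hence $\x_t\in\K'$. \hfill$\square$

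\paragraph{The decision set.}
Let
\[
\tau=\frac{\alpha-\alpha_{J+1}}{10},\qquad U=\ln\frac1\tau,\qquad H=\Big\lceil\frac{2U}\tau\Big\rceil,\qquad D=\big\lceil(JBT/\tau)^{1/(J+1)}\big\rceil.
\]
For large $T$, we have $D^J\le T$. We use the first $T'=D^J\lfloor T/D^J\rfloor\ge T/2$ iterations and give zero reward afterwards. For each \emph{level} $j=0,\dots,J$, divide $[T']$ into $D^{J-j}$ equal intervals, called the phases of level $j$. Phases of different levels are nested.

Let $r$ and $W$ be large integers, chosen below. Each phase of level $j$ has its own \emph{pool} of coordinates, with capacity $rD^j$. The pool consists of $W$ \emph{cells}, and each cell consists of $rD^{2j}$ groups of $H$ coordinates. Let $\K$ be the set of $\x\in[0,1]^n$ whose sum over each pool is at most its capacity. This is a partition matroid polytope, and we take $R^2=(J+1)rD^J$, the total capacity. Fix an exact oracle that returns vertices.

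\paragraph{The rewards.}
Independently for each pool, choose a uniformly random cell $A$. Then form $O\subseteq A$ by choosing one uniformly random coordinate from each group of $A$. For a given iteration $t$, write $A_j$ and $O_j$ for the sets of the current phase of level $j$.

Let $\phi:[0,\infty)\to[0,1]$ satisfy $\phi(0)=0$, with derivative equal to $1$ on $[0,1-2\tau]$, equal to $0$ on $[1-\tau,\infty)$, and linear in between. Then
\[
\min\{s,1-2\tau\}\le\phi(s)\le\min\{s,1\}.
\]
Let $\psi(s)=e^{-s}$ on $[0,\tau]$, and $\psi(s)=e^{-\tau}(1+\tau-s)$ on $[\tau,1]$. Both $\psi$ and $-\psi'$ are continuous and nonincreasing with values in $[0,1]$, and $\psi(s)\le e^{-s}$. Define
\[
u_j(\x)=\frac1{rD^{2j}}\sum_{i\in A_j}\phi(D^jx_i),\qquad o_j(\x)=\frac1{rD^{2j}}\sum_{i\in O_j}\phi(D^jx_i)\in[0,1],
\]
\[
f_t=\sum_{j=0}^J\phi\Big(1-e^{-(u_j-o_j)}\psi(o_j)\Big),\qquad\bar f_t=\sum_{j=0}^J\phi\big(1-e^{-u_j}\big).
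\]
For $i\in A_j\setminus O_j$,
\[
\partial_if_t=\phi'\Big(1-e^{-(u_j-o_j)}\psi(o_j)\Big)\cdot e^{-(u_j-o_j)}\cdot\psi(o_j)\cdot\frac{\phi'(D^jx_i)}{rD^j}.
\]
For $i\in O_j$, the third factor is replaced by $-\psi'(o_j)$. Every factor is nonnegative and nonincreasing in $\x$, so $f_t$ is monotone and DR-submodular. Also $f_t(\zero)=0$, $f_t\le J+1$, and $\|\nabla f_t\|^2\le G^2:=(J+1)H/r$. The same facts hold for $\bar f_t$. Note that
\begin{equation}\label{eq:RG}
RG=(J+1)\sqrt{HD^J}.
\end{equation}

Let $\x^*$ equal $D^{-j}$ on every set $O$ of level $j$, and zero elsewhere. It fills each pool to capacity, so $\x^*\in\K$. At this point, $u_j=o_j=\phi(1)\ge1-2\tau$ and $\psi(o_j)\le3\tau$. Therefore
\begin{equation}\label{eq:opt}
f_t(\x^*)\ge(J+1)(1-3\tau)\qquad(t\le T').
\end{equation}

\paragraph{The sets $O$ stay hidden.}
Call the run of the learner on $\bar f_1,\bar f_2,\dots$ the \emph{ideal run}. Given the cells, it is independent of the sets $O$.

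The $j$-th terms of $f_t$ and $\bar f_t$ have equal values and gradients wherever $o_j\le\tau$. The same is true wherever $u_j\ge U$, because both arguments of $\phi$ are then at least $1-\tau$. At a fixed point with $u_j<U$, the variable $o_j$ is an average of $rD^{2j}$ independent variables in $[0,1]$, with mean $u_j/H\le\tau/2$. By Hoeffding's inequality, $o_j>\tau$ has probability at most $e^{-\tau^2r/2}$.

Choose $r$ so that $(J+1)(N+T)e^{-\tau^2r/2}\le\tau$, and take a union bound over the queries and decisions of the ideal run. With probability at least $1-\tau$, the real run coincides with the ideal run and earns the same rewards.

\paragraph{The reward of the ideal run.}
The \emph{window} of a phase is the period between its first and last decisions. Replies received before the window are independent of the cell chosen for that phase. A reply meets at most $rD^j$ cells in a pool of level $j$. Choose $W\ge BTR^2/\tau$. Then, with probability at least $1-\tau$, no chosen cell meets a reply received before its window. Assume this event.

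Fix $t\le T'$, and let $N_j(t)$ be the number of oracle calls in the window of the current phase of level $j$. Set $N_{-1}(t)=0$. Take the weights $\mu_{\vv}$ from Lemma~\ref{lem:hull}. Assign each earlier reply to the smallest $j$ for which it meets $A_j$, if there is one, and let $\mu_j$ be the total weight assigned to $j$. Then $\sum_j\mu_j\le1$.

The windows are nested, so at most $N_{j-1}(t)$ replies are assigned to levels below $j$. They cover at most $rD^jN_{j-1}(t)$ coordinates of $A_j$, and on these we use $\phi\le1$. The other coordinates of $A_j$ receive weight only from replies assigned to $j$. Their total mass in $\x_t$ is thus at most $rD^j\mu_j$, and on these we use $\phi(s)\le s$. This gives
\[
u_j(\x_t)\le\mu_j+D^{-j}N_{j-1}(t).
\]
For $j\ge1$, the windows of level $j-1$ are disjoint, and each of its phases has $T'/D^{J-j+1}$ iterations. Hence
\[
\sum_{t\le T'}D^{-j}N_{j-1}(t)\le\frac{BT\,T'}{D^{J+1}}\le\frac{\tau T'}J.
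\]
It follows that $\sum_{t\le T'}\sum_ju_j(\x_t)\le(1+\tau)T'$. By the concavity of $1-e^{-u}$,
\[
\sum_{t\le T'}\bar f_t(\x_t)\le(J+1)T'\big(1-e^{-(1+\tau)/(J+1)}\big)\le(J+1)T'(\alpha_{J+1}+\tau).
\]

\paragraph{Conclusion.}
The two exceptional events have total probability at most $2\tau$. So the expected reward of the real run is at most $(J+1)T'(\alpha_{J+1}+3\tau)$. By (\ref{eq:opt}) and (\ref{eq:RG}),
\[
\E[\Reg_{T,\alpha}]\ge(J+1)T'(\alpha-\alpha_{J+1}-6\tau)\ge2\tau(J+1)T=\frac{2\tau RGT}{\sqrt{HD^J}}.
\]
Some fixed choice of the sets $A$ and $O$ attains this average. Since $D=O(T^{1/(J+1)})$, the theorem follows.

\section{Proof of Theorem~\ref{thm:linear}}
We first reduce the theorem to the construction of a scalar random process. The coordinates of the hard instance will be independent copies of that process.

\begin{lem}\label{lem:chain}
Let $0\le\theta<\alpha\le1$, $\tau=(\alpha-\theta)/8$, $b=\lceil B/\tau\rceil$ and $Z\ge bT$. Consider a finite probability space with a filtration $\F_0\subseteq\dots\subseteq\F_{Z+1}$. Let $V_s\in[0,1]$, for $s\in[Z+1]$, and $C_s\ge0$, for $s\in[Z]$, be $\F_s$-measurable. Write $V_*=V_{Z+1}$, and suppose that
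\begin{enumerate}
\item[(a)] $\E[V_s\mid\F_{s-1}]=\E[V_*\mid\F_{s-1}]$ for all $s$;
\item[(b)] $\E[C_sV_*]=1$, and $\E[C_sV_{s'}]\le\theta$ whenever $s'\le s$;
\item[(c)] $\max_s\E[C_s^2]\cdot\max_s\E[V_s^2]\le\chi^2$.
\end{enumerate}
Then there exist $n,R,G$ such that every learner as in Theorem~\ref{thm:linear} has $\E[\Reg_{T,\alpha}]\ge\tau RGT/(3\chi)$ on some down-closed set with nonnegative linear rewards. If all $V_s$ take values in $\{0,1\}$, this holds within the class of 0/1 polytopes.
\end{lem}

\subsection{Proof of Lemma~\ref{lem:chain}}
By (a) and the tower property, $\E[V_{s'}\mid\F_{s-1}]$ is the same for all $s'\ge s$. In particular, $\E[C_sV_{s'}]=1$ for $s'>s$.

\paragraph{The instance.}
Take $n$ independent copies of the process, and collect them into vectors $\vv_s,\cc_s\in\mathbb R^n$. We let $n\to\infty$ with all other quantities fixed. Put $\kappa=\lceil n^{2/3}\rceil$ and $d_s=(Z+1-s)\kappa$, and define
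\[
P_s=\Big\{\z\in[0,1]^n:\sum_i\max\{z_i-v_{s,i},0\}\le d_s\Big\},\qquad\K_s=\conv(P_1\cup\dots\cup P_s).
\]
These sets are down-closed, and they are 0/1 polytopes if the $\vv_s$ are 0/1 vectors. The instance is $\K=\K_{Z+1}$ with $f_t(\x)=\langle\cc_{bt},\x\rangle$.

A linear function $\langle\q,\cdot\rangle$ is maximized over $P_s$ greedily. Set the coordinates with $q_i\le0$ to zero, and start the others at $v_{s,i}$. Then spend the budget $d_s$ on raising the latter to $1$, in decreasing order of $q_i$ with ties broken by index. This maximizes $\z(X_\xi)$ simultaneously for all level sets $X_\xi=\{i:q_i>\xi\}$ with $\xi\ge0$. Hence
\begin{equation}\label{eq:support}
\max_{\z\in P_s}\langle\q,\z\rangle=\int_0^\infty\min\big\{|X_\xi|,\ \vv_s(X_\xi)+d_s\big\}\,\mathrm d\xi.
\end{equation}
The oracle returns the greedy point for the smallest $s$ that maximizes (\ref{eq:support}). In the 0/1 case, this is a 0/1 vector.

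Set $R^2=3n\max_s\E[V_s^2]$ and $G^2=3n\max_s\E[C_s^2]$, so that $RG\le3n\chi$. Every $\z\in P_{s'}$ satisfies
\[
\|\z\|\le\|\vv_{s'}\|+\sqrt{Z\kappa},\qquad\langle\cc_s,\z\rangle\le\langle\cc_s,\vv_{s'}\rangle+Z\kappa\|\cc_s\|_\infty.
\]
Since $\kappa=o(n)$, the law of large numbers shows that the following event $\mathcal E_1$ has probability tending to one. The radius of $\K$ is at most $R$, and for all $s\in[Z]$ we have $\|\cc_s\|\le G$ and
\begin{equation}\label{eq:lln}
\langle\cc_s,\vv_{Z+1}\rangle\ge(1-\tau)n,\qquad\max_{\z\in\K}\langle\cc_s,\z\rangle\le2n,\qquad\max_{\z\in\K_s}\langle\cc_s,\z\rangle\le(\theta+\tau)n.
\end{equation}

\paragraph{Each batch advances the chain by one step.}
We define an ideal run with a counter $\sigma$, initially $0$. When the learner submits a batch, set $\sigma\leftarrow\min\{\sigma+1,Z+1\}$, and answer by the oracle rule restricted to $s\le\sigma$. After the learner plays $\x_t$, set $\sigma\leftarrow\max\{\sigma,bt\}$ and reveal $\cc_{bt}$. The run is stopped if it would exceed the query budget, which can happen only on invalid data.

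Everything shown while the counter is at most $s$ is determined by the seed and the $n$ copies of $\F_s$. So this information, for $s=\sigma-1$, determines whether some batch moves the counter from $\sigma-1$ to $\sigma$, and what its queries are. Condition on it, and fix a level set $X$ of one such query and an index $s'>\sigma$. Then $\vv_{s'}(X)-\vv_\sigma(X)$ is a sum of at most $n$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, it exceeds $\kappa$ with probability at most $e^{-\kappa^2/(2n)}$.

Let $\mathcal E_2$ be the event that no such excess occurs. A query has at most $n$ nonempty level sets, so
\[
\Pr(\mathcal E_2^c)\le(Z+1)^2Nn\,e^{-n^{1/3}/2}\to0.
\]
For $s'>\sigma$ we have $d_{s'}\le d_\sigma-\kappa$. On $\mathcal E_2$, formula (\ref{eq:support}) therefore shows that no index above $\sigma$ is better than $\sigma$. The real run then equals the ideal run.

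Choose $n$ such that $\Pr(\mathcal E_1\cap\mathcal E_2)\ge1-\tau$. This choice does not depend on the learner. By averaging, some instance in $\mathcal E_1$ makes $\mathcal E_2$ hold with probability at least $1-\tau$ over the seed. Fix that instance.

\paragraph{The reward.}
Assume $\mathcal E_2$. Call iteration $t$ \emph{advanced} if $\sigma>bt$ when $\x_t$ is played. Earlier feedback never raises the counter beyond $b(t-1)$. So for an advanced $t$, each of the values $b(t-1)+1,\dots,bt$ was reached by a separate batch. There are thus at most $BT/b\le\tau T$ advanced iterations.

In every other iteration, all earlier replies lie in $\K_{bt}$, and Lemma~\ref{lem:hull} gives $\x_t\in\K_{bt}$. By (\ref{eq:lln}), including the failure of $\mathcal E_2$, the expected reward is at most $(\theta+\tau+2\tau+2\tau)nT$. Comparing with $\vv_{Z+1}\in\K$ gives
\[
\E[\Reg_{T,\alpha}]\ge(\alpha-\theta-6\tau)nT\ge\tau nT\ge\frac{\tau RGT}{3\chi}.
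\]

\subsection{The process for 0/1 polytopes}
Choose $\nu\in(0,1/2]$ so small that
\[
\theta=\frac{1+J\nu}{(J+1)(1-\nu)}<\alpha.
\]
Let $D=\lceil(bT)^{1/(J+1)}\rceil$ and $Z=D^{J+1}$. For $j=0,\dots,J$, divide $[Z]$ into $M_j=D^{J-j}$ phases of level $j$, each of length $D^{j+1}$. Put $p_j=\nu D^{-j}$.

Draw a level $\ell$ with $\Pr(\ell=j)=\omega/p_j$, where $\omega$ is the normalizing constant. Given $\ell$, draw $\Phi$ equal to each $m\in[M_\ell]$ with probability $\nu/M_\ell$, and equal to $\infty$ otherwise. Let $m(s)$ be the index of the phase of level $\ell$ that contains $s$. Define
\[
\pi_s=\Pr\big(\Phi<\infty\ \big|\ \ell,\ \min\{\Phi,m(s)+1\}\big).
\]
Then $\pi_s=1$ if $\Phi\le m(s)$, and $\pi_s\le\nu$ otherwise. Given $\ell$ and $\Phi$, let $V_1,\dots,V_Z,V_*$ be independent Bernoulli variables, where $V_s$ has mean $p_\ell\pi_s$ and $V_*$ has mean $p_\ell\,\mathbb I[\Phi<\infty]$.

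For $s\in[Z]$, let $\F_s$ be generated by $\ell$, $\min\{\Phi,m(s)+1\}$ and $V_1,\dots,V_s$. Let $\F_0$ be trivial, and let $\F_{Z+1}$ contain everything. Given $\ell$ and $\min\{\Phi,m(s)+1\}$, the variables $V_1,\dots,V_{s-1}$ are independent of $(V_s,V_*)$, and both $V_s$ and $V_*$ have mean $p_\ell\pi_s$. This proves (a).

Say that the process is \emph{unused} at $s$ if $\ell=0$, or if $V_{s'}=0$ for all $s'\le s$ in the same phase of level $\ell-1$ as $s$. Given $\ell$ and $\Phi$, this has probability at least $1-p_\ell D^\ell=1-\nu$. Define
\[
\hat C_s=M_\ell\cdot\mathbb I[\Phi=m(s)\text{ and the process is unused at }s].
\]
Since $M_j\cdot(\omega/p_j)\cdot(\nu/M_j)\cdot p_j=\omega\nu$, every level contributes at least $(1-\nu)\omega\nu$ to $\E[\hat C_sV_*]$.

Now let $s'\le s$, and let $j^*$ be the smallest level at which $s'$ and $s$ share a phase. It exists because $M_J=1$. We bound the contribution of each level $j$ to $\E[\hat C_sV_{s'}]$.
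\begin{itemize}
\item If $j>j^*$, it is zero, since $V_{s'}=0$ whenever the process is unused at $s$.
\item If $j=j^*$, it is at most $\omega\nu$.
\item If $j<j^*$, it is at most $\omega\nu^2$, since $\Phi=m(s)>m(s')$ implies $\pi_{s'}\le\nu$.
\end{itemize}
Hence $C_s=\hat C_s/\E[\hat C_sV_*]$ satisfies (b).

Finally, $\E[\hat C_s^2]\le(J+1)\omega D^J$ and $\E[V_s^2]=\E[V_*]=(J+1)\omega\nu$. So (c) holds with $\chi^2=D^J/(\nu(1-\nu)^2)=O(T^{J/(J+1)})$. Lemma~\ref{lem:chain} gives part (i).

\subsection{The process for general convex sets}
Let $\theta=\alpha/2$, $S=\lceil\sqrt{bT}\rceil$ and $Z=S^2$. Draw $\Phi$ equal to each $m\in[S]$ with probability $\theta/S$, and equal to $\infty$ otherwise. Independently, draw $A$ uniformly from $[2S]$. Set
\[
V_*=\frac1S\,\mathbb I[\Phi<\infty,\ A>S].
\]
For $s=(m-1)S+a$ with $m,a\in[S]$, define
\[
V_s=\begin{cases}V_*&\text{if }\Phi<m,\\ \mathbb I[A=a]&\text{if }\Phi=m,\\ \E[V_*\mid\Phi>m]&\text{if }\Phi>m,\end{cases}\qquad\quad C_s=\frac{2S^2}{\theta}\,\mathbb I[\Phi=m,\ A>a].
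\]
Note that $\E[V_*\mid\Phi>m]\le\theta/(2S)$. Let $\F_s$ reveal $\min\{\Phi,m+1\}$, together with $A$ if $\Phi<m$, and $\min\{A,a+1\}$ if $\Phi=m$. As before, $\F_0$ is trivial and $\F_{Z+1}$ contains everything.

To verify (a), condition on the same information with $\min\{A,a\}$ in place of $\min\{A,a+1\}$. This information includes $\F_{s-1}$. If $\Phi\ne m$, the conditional means of $V_s$ and $V_*$ agree by definition. If $\Phi=m$ and $A<a$, both are zero. If $\Phi=m$ and $A\ge a$, both equal $1/(2S-a+1)$.

For (b), we compute
\[
\E[C_sV_*]=\frac{2S^2}\theta\cdot\frac\theta S\cdot\frac1{2S}=1.
\]
If $s'\le s$ has the same index $m$ as $s$, then $C_sV_{s'}=0$. If it has a smaller index, then $V_{s'}\le\theta/(2S)$ on the event $\Phi=m$, so $\E[C_sV_{s'}]\le\theta$.

Finally, $\E[C_s^2]\le4S^3/\theta$, and for every $s\in[Z+1]$,
\[
\E[V_s^2]\le\frac{\theta}{2S^2}+\frac\theta{2S^2}+\frac{\theta^2}{4S^2}\le\frac{2\theta}{S^2}.
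\]
So (c) holds with $\chi^2=8S=O(\sqrt T)$. Lemma~\ref{lem:chain} gives part (ii).

\section{Proof of Theorem~\ref{thm:dec}}
\paragraph{Part (i).}
Give all nodes the same function. A single learner can simulate the network and play the decisions of any chosen node. The decision and the communication round divide an iteration into at most three periods of purely local computation. Within one period, the first calls of all nodes form a batch, as do their second calls, and so on. The simulation thus uses at most $3BT$ batches of size at most $N$, and Theorem~\ref{thm:linear} applies. Under a total budget, it makes at most $NBT$ calls, and both lower bounds apply with $NB$ in place of $B$.

\paragraph{Part (ii).}
Choose $\delta$ so that $1-e^{-\lambda}\ge\alpha$, choose $D$ by (\ref{eq:tune}), and divide the horizon into $2M$ blocks of nearly equal length. A root node runs two copies of Algorithm~\ref{alg:main}, one on the odd blocks and one on the even blocks. All nodes play the decision of the active copy. Its first decision is $\zero$, which needs no communication.

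While a copy is idle, the local gradient sums from its last block are averaged along a spanning tree. The root then updates that copy and broadcasts its next decision. This takes at most $2N$ communication rounds, which fit into one block when $T$ is large.

The averaged vectors have norm at most $G$ per iteration and are unbiased for the boosted gradients of the average functions. These are the only properties of $\g_t$ used to prove (\ref{eq:final}), and that proof works for any fixed comparator. Adding the bounds of the two copies gives the claimed regret, with at most $2T$ linear optimization steps. The number of communication rounds is at most $4NM=O(T^{J/(J+1)})$.

\paragraph{Part (iii).}
Use $M=\lceil8C/\alpha\rceil\le T$ phases of length $\lfloor T/M\rfloor$, followed by zero rewards. Give each phase a pool of $\lceil8/\alpha\rceil$ coordinates with capacity one. The resulting partition matroid polytope has radius $R=\sqrt M$.

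In phase $m$, node $1$ receives the zero function. Every other node receives $\x\mapsto Gx_{i_m}$, where $i_m$ is drawn independently and uniformly from the pool of that phase. The comparator that selects every $i_m$ is feasible. In a phase without communication, the decisions of node $1$ are independent of $i_m$, so their $i_m$-th coordinate has mean at most $\alpha/8$. At most a fraction $\alpha/8$ of the phases contain a communication round. Therefore
\[
\E[\Reg^1_{T,\alpha}]\ge\frac{N-1}N\,G\,M\Big\lfloor\frac TM\Big\rfloor\Big(\alpha-\frac\alpha4\Big)\ge\frac{3\alpha}{16}\cdot\frac{RGT}{\sqrt M},
\]
which is the claimed bound.

\end{document}
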